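# How bad are the local minima of cross-validation loss? Ridge regression with many penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Models with several regularization parameters are usually tuned by running a local optimizer on a cross-validation (CV) loss. Yet this loss can have bad local minima, even for ridge regression with one penalty. Why should we trust the result? We show that under the standard random-effects model, bad local minima are exponentially unlikely. For ridge regression with $p$ penalties, $N$ data points and a fixed covariate matrix, every stationary point of the leave-one-out or $K$-fold loss is within $O(p/N)$ per data point of the global minimum. The constant is polynomial in the conditioning of the search region. Neither the order $p/N$ nor a polynomial dependence on conditioning can be avoided. For exchangeable covariates, every stationary point of the leave-one-out loss also minimizes the test loss to within $O(p/N)$. When each penalty governs enough covariates, the stationary point is unique. In particular, with one penalty and many covariates, the leave-one-out loss is quasiconvex with high probability, without a flat spectrum or low noise.

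## 1 Introduction

Ridge regression is often run with many penalties: one for each data source, each kernel, or each term of an additive model. The penalties are commonly chosen by cross-validation. Does this choice predict well? For one penalty, Hastie et al. (2022) and Patil et al. (2021) show that the *global* minimizer of the CV loss is asymptotically optimal. Bachoc (2014) proves consistency of the global minimizer for the covariance parameters of Gaussian processes. But grid search is infeasible beyond a few penalties, so practitioners use local methods (Wood, 2004; Lorraine et al., 2020), and these only promise a stationary point.

Stephenson, Frangella, Udell and Broderick (2021) showed that the distinction matters. They found real data on which the leave-one-out CV (LOOCV) loss of one-penalty ridge regression has a poor local minimum. They also proved quasiconvexity when the spectrum of the covariate matrix is nearly flat, the leverages are small and the noise is not too large. They asked whether local optima might be close to the global optimum under mild conditions, both in CV loss and out of sample.

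Other work has mostly gone around this question. Tew et al. (2023) replace CV by a Bayesian objective that they prove unimodal. For several penalties, Ignatiadis and Lolas (2020) avoid the nonconvex problem by using moment estimates to reduce it to one dimension, and van de Wiel et al. (2020) use simulated annealing. Timmermans and Alvarez (2026) report that non-global optima of the one-penalty risk matter little in their experiments. Worst-case tuning can be intractable: for the LASSO, minimizing validation loss over one parameter is NP-hard (Sharma, 2026). We know of no earlier guarantee for the stationary points of the CV loss with several ridge penalties.

We answer the question of Stephenson et al. under the random-effects model, for any number of penalties. Our first contribution is an inequality showing that, for every covariate matrix, the expected CV loss is nondecreasing along every ray from the optimal penalties, provided we use inverse penalties as coordinates (Section 3). Our second and main contribution is to show that all stationary points of the observed loss are nearly optimal, both for CV and on test data (Section 4). Our third is to give conditions under which there is exactly one stationary point (Section 5). Section 6 shows that the main bound is sharp.

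The plan of transferring a benign landscape from an expected loss to an observed one is familiar; see Mei et al. (2018). Their losses are averages of independent terms, as is the likelihood of linear covariance models studied by Zwiernik et al. (2017). Here there is a single response vector, and each term of the loss depends on nearly all of it.

## 2 Setup and notation

We observe $Y\in\mathbb R^N$ and a matrix $X\in\mathbb R^{N\times D}$ with rows $x_n$. The columns are split into $p$ groups, $X=[X_1,\dots,X_p]$, and we estimate

$$\hat\theta=\arg\min_\theta\ \|Y-X\theta\|^2+\sum_{j=1}^p\lambda_j\|\theta_j\|^2 .$$

We use the coordinates $w_j=1/\lambda_j\in[0,\infty)$. For $v\in\mathbb R^p$, put

$$K_v=\sum_j v_jX_jX_j^T,\qquad \Sigma_w=I+K_w .$$

Every positive semidefinite matrix has the form $X_jX_j^T$, so this setup includes kernel ridge regression with $p$ kernel weights.

Fix disjoint *folds* $B\subset\{1,\dots,N\}$, and let $\hat\theta^{\setminus B}(w)$ be the estimate computed without fold $B$. The CV loss is

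$$\mathcal L(w)=\sum_B\sum_{n\in B}\big(y_n-\langle x_n,\hat\theta^{\setminus B}(w)\rangle\big)^2 .$$

This covers LOOCV, $K$-fold CV and, with a single fold, hold-out validation. The loss is a sum, so its natural size is $N$.

We minimize $\mathcal L$ over a compact convex set $\mathcal W\subset[0,\infty)^p$. The *first-order gap* is

$$g(w)=\max_{w'\in\mathcal W}\langle\nabla\mathcal L(w),w-w'\rangle\ge 0 .$$

We call $w$ *stationary* if $g(w)=0$. Every local minimum is stationary, including those on the boundary.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. One parameter $\kappa\ge2$ appears in all our assumptions. The letter $C$ denotes a constant of the form $\kappa^a$, with $a$ universal, that may change from line to line. We write $c$ for $1/C$. These constants have no other dependence on $N$, $D$, $p$ or $X$.

## 3 The expected CV loss has no spurious stationary points

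Some assumption on $Y$ is unavoidable (Section 6). We use the usual model for dense signals (Dobriban and Wager, 2018; Ignatiadis and Lolas, 2020), but we keep $X$ fixed.

**Assumption 1.** $Y=X\theta+\varepsilon$, where $\varepsilon=\sigma\xi^{(0)}$ and $\theta_j=\tau_j\xi^{(j)}$ for unknown $\sigma>0$ and $\tau_j\ge0$. The $N+D$ entries of $\xi=(\xi^{(0)},\dots,\xi^{(p)})$ are independent, with mean zero, variance one and $\mathbb E\exp(\xi_i^2/\kappa^2)\le2$.

Put $w_j^*=\tau_j^2/\sigma^2$ and $\Sigma_*=\Sigma_{w^*}$, so that $Y$ has covariance $\sigma^2\Sigma_*$. Let $\bar{\mathcal L}=\mathbb E\mathcal L$. It is classical that $w^*$ minimizes $\bar{\mathcal L}$, since it gives the best linear predictor. Our first result describes the rest of the landscape.

**Proposition 1.** *Take Assumption 1. For every $X$, every choice of folds and every $w\in[0,\infty)^p$,*

$$\langle\nabla\bar{\mathcal L}(w),w-w^*\rangle\ \ge\ \frac{2\,\big(\bar{\mathcal L}(w)-\bar{\mathcal L}(w^*)\big)}{\|\Sigma_*^{-1/2}\Sigma_w\Sigma_*^{-1/2}\|}\ \ge\ 0 .$$

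*So on any convex set containing $w^*$, every stationary point of $\bar{\mathcal L}$ is a global minimum.*

The proof is in Appendix A. Hardt et al. (2018) call an inequality of this form *weak quasi-convexity*.

## 4 How bad can a stationary point of $\mathcal L$ be?

Uniform closeness of $\mathcal L$ to $\bar{\mathcal L}$ would say nothing about local minima, so we must control gradients. For this we need a condition on the search region.

**Assumption 2.** We have $w^*\in\mathcal W$, and

1. $\kappa^{-1}\Sigma_*\preceq\Sigma_w\preceq\kappa\Sigma_*$ for all $w\in\mathcal W$;
2. $(\Sigma_*^{-1})_{BB}\succeq\kappa^{-1}I$ for every fold $B$.

There are two main examples. First, suppose we search over all penalties in $[\lambda_{\min},\infty]^p$, and this range contains the optimal ones. Then the assumption holds for any $X$ and any folds with $\kappa\ge1+\|X\|^2/\lambda_{\min}$. This quantity is bounded in the usual proportional regime, where $\|X\|^2$ and the penalties are both of order $N$.

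Second, suppose each penalty is searched within a factor $\kappa$ of its optimal value. Then part 1 holds whatever the spectrum of $X$. For LOOCV, part 2 only asks that the ridge leverages at $w^*$ be at most $1-1/\kappa$.

We can now state our main theorem.

**Theorem 1.** *Take Assumptions 1 and 2, and let $u\ge0$. With probability at least $1-e^{-u}$, simultaneously for all $w\in\mathcal W$,*

$$\mathcal L(w)-\min_{\mathcal W}\mathcal L\ \le\ 2\kappa\,g(w)+C\sigma^2(p+u).$$

*In particular, every stationary point is within $C\sigma^2(p+u)$ of the global minimum.*

*Proof sketch.* The derivative of $\mathcal L$ in the direction $w-w^*$ is a quadratic form in $\xi$. By Proposition 1, its mean is at least a multiple of the excess expected loss at $w$. We show that its matrix has bounded operator norm, and that its squared Frobenius norm is at most a multiple of the same excess. So the mean dominates the fluctuations once the excess is larger than $C\sigma^2(p+u)$. The full proof is in Appendix B. ∎

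The groups may be small, correlated or even identical, so $w^*$ need not be identifiable. For bounded $\kappa$ and $p=o(N)$, a local minimum that loses a constant per data point has probability $e^{-\Omega(N)}$.

The guarantee degrades gradually when the model is wrong. It also bounds the work done by a standard gradient method.

**Corollary 1.** *Take Assumption 2 for some $w^*$, and let $Y$ have an arbitrary law $\mathbb Q$. For every $\sigma>0$,*

$$\mathbb E_{\mathbb Q}\Big[\max_{w\text{ stationary}}\mathcal L(w)-\min_{\mathcal W}\mathcal L\Big]\le C\sigma^2\Big(p+\mathrm{KL}\big(\mathbb Q\,\|\,\mathcal N(0,\sigma^2\Sigma_*)\big)\Big).$$

**Corollary 2.** *Take Assumptions 1 and 2. Run the Frank–Wolfe method on $\mathcal L$ with step size $\eta\in(0,1)$, from any starting point, for at least $2\kappa\eta^{-1}\log(1/\eta)$ steps. With probability at least $1-e^{-u}$, the result is within $C\sigma^2(\eta N+p+u)$ of the global minimum.*

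In the end we care about new data. Our next result covers test loss without assuming any particular law for the covariates.

**Theorem 2.** *Let $x_1,\dots,x_{2N}$ be exchangeable, and let all $2N$ responses follow Assumption 1, with $\xi$ independent of the covariates. Compute $\hat\theta(w)$, the LOOCV loss and its gap $g$ from the first $N$ points, and let*

$$\mathcal L_{\rm test}(w)=\sum_{n>N}\big(y_n-\langle x_n,\hat\theta(w)\rangle\big)^2 .$$

*Fix $\mathcal W\ni w^*$. Let $\mathcal G$ be the event that $\|\Sigma_w\|\le\kappa$ for all $w\in\mathcal W$, where $\Sigma_w$ is formed from all $2N$ points. With probability at least $\mathbb P(\mathcal G)-e^{-u}$, for all $w\in\mathcal W$,*

$$\mathcal L_{\rm test}(w)-\min_{\mathcal W}\mathcal L_{\rm test}\le C\big(g(w)+\sigma^2(p+u)\big).$$

*Proof sketch.* The excess expected LOOCV loss is comparable to an explicit sum over pairs of training points. The same sum over all $2N$ points bounds the excess expected test loss. Exchangeability lets us compare the two sums. See Appendix C. ∎

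So any stationary point of LOOCV does almost as well as tuning all $p$ penalties on the test set itself.

## 5 A unique optimum without a flat spectrum

When the data are informative about every combination of penalties, near-optimality becomes exact optimality. Write $\partial_v$ for the derivative in direction $v$, and put $\Delta_v=\Sigma_*^{-1/2}K_v\Sigma_*^{-1/2}$.

**Assumption 3.** For some $m$ and all $v\ne0$, we have $\partial_v^2\bar{\mathcal L}(w^*)\ge2\sigma^2m\|\Delta_v\|^2>0$.

The number $m$ is an effective dimension per penalty. For example, take LOOCV with $p=1$ and $\|\Sigma_*\|\le\kappa$, and suppose $K=XX^T$ has constant diagonal. Then Lemma 3 below allows $m=c\|K-\operatorname{diag}K\|_F^2/\|K\|^2$.

**Theorem 3.** *Take Assumptions 1–3 with $m\ge Cp$. With probability at least $1-e^{-m/C}$, the global minimizer is the only stationary point of $\mathcal L$ in $\mathcal W$.*

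For LOOCV with $D<N$, the setting of Stephenson et al., we can remove the restriction on the search region altogether. We identify $[0,\infty]^p$ with the cube $[0,1]^p$ through $t_j=\lambda_j/(\lambda_j+\|X\|^2)$, and define stationarity in these coordinates.

**Assumption 4.** For all $n$, $X^TX-x_nx_n^T\succeq\kappa^{-1}\|X\|^2I\succ0$. The $p$ numbers $\sigma^2+\|X\|^2\tau_j^2$ are within a factor $\kappa$ of one another.

The first condition holds when $\kappa$ is at least the condition number of $X^TX$ divided by one minus the largest leverage. The second is vacuous for $p=1$. It also holds at every noise level if the $\tau_j^2$ are within a factor $\kappa$ of one another.

**Theorem 4.** *Take Assumptions 1 and 4, and suppose every group has at least $m\ge Cp$ columns. With probability at least $1-e^{-m/C}$, the LOOCV loss has exactly one stationary point in $[0,\infty]^p$. In particular, if $p=1$ and $D\ge C$, it is quasiconvex on $[0,\infty]$ with probability at least $1-e^{-D/C}$.*

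*Proof sketch.* In both theorems we confine the stationary points to a small convex set, and then show that $\mathcal L$ is strictly convex there. The bound in Proposition 1 degenerates as a penalty tends to zero, so Theorem 4 uses a different descent direction. See Appendix D. ∎

The theorem of Stephenson et al. needs a condition number close to one. Theorem 4 lets it grow as a small power of $D$, and allows constant leverages and any noise level. It does not contain their theorem, which applies to small $D$ and deterministic $Y$.

## 6 Is Theorem 1 sharp?

We now check each ingredient of Theorem 1. All examples use LOOCV, and $c_0>0$ is a universal constant.

A *pair* consists of two data points that share the value $x$ in one column. That column vanishes in all other rows, and the two rows vanish in all other columns. The pair contributes

$$f(a)=(y_1-ay_2)^2+(y_2-ay_1)^2,\qquad a=\frac{wx^2}{1+wx^2},$$

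to the loss, and contributions from different pairs add.

A *block* consists of a pair with $x=1$ and a pair with $x=4$ that share a penalty. With responses $(3,3)$ and $(1,-1)$, its loss is

$$\ell(w)=\frac{18}{(1+w)^2}+2\Big(1+\frac{16w}{1+16w}\Big)^2 .$$

Here $\ell'(0)=28$, $\ell(0)=20$ and $\ell(1)<13$. Call the four responses of a block *bad* if $\ell'(0)>0$ and $\ell(0)-\ell(1)>7$. Bad responses form a nonempty open set. Designs made of blocks satisfy Assumption 2 with $\mathcal W=[0,1]^p$ and $\kappa=33$.

**Is an assumption on $Y$ needed?** Yes. Take $N/4$ blocks that share one penalty, each with the responses above. Then $\|Y\|^2=5N$, and $w=0$ is a local minimum more than $7N/4$ above the global one.

**Is the order $p$ needed?** Yes, and there can be exponentially many local minima. Take $p$ blocks with separate penalties and $N-4p$ zero rows. Draw $Y$ from the Gaussian model with $\sigma=1$ and all $w_j^*=1/2$. The blocks are independently bad with a fixed positive probability. So at least $c_0p$ of them are bad with probability at least $1-e^{-c_0p}$.

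The loss is a sum of functions of one coordinate each. Almost surely each is a nonconstant rational function, so its local minima are strict. Each bad block has at least two local minima, whose values differ by more than $7$. Hence $\mathcal L$ has at least $2^{c_0p}$ strict local minima, and one of them is at least $7c_0p$ above the global minimum.

**Is the dependence on $\kappa$ needed?** Yes. Take $n$ pairs with $x=1$ and one pair with $x^2=1/n$, all sharing a penalty. Use the Gaussian model with $\sigma=w^*=1$, and let $\mathcal W=[0,n]$. Assumption 2 holds with $\kappa=N=2n+2$.

Each of the first $n$ pairs has $\mathbb Ef(a)=4-4a+4a^2$. By the law of large numbers, $(\mathcal L(n)-\mathcal L(1))/n\to1$ in probability. Also $n\mathcal L'(n)$ converges in law to $4+(z_1^2+z_2^2-4z_1z_2)/4$, where $z_1,z_2$ are independent standard normals. This limit is negative with positive probability.

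So for large $n$, with probability at least $c_0$, the endpoint $w=n$ is a local minimum at least $c_0N$ above the global one. The constant in Theorem 1 must therefore grow at least linearly in $\kappa$.

## 7 Discussion

The CV loss of ridge regression can have exponentially many local minima. We have shown that for typical responses and a well-conditioned search region, all of them are good, and with enough information per penalty there is only one. Several questions remain.

**How large must the groups be?** Uniqueness requires $m\ge Cp$ in our proofs. We do not know whether a smaller power of $p$, or even $\log p$, suffices. We have also not optimized the powers of $\kappa$.

**Wide searches with decaying spectra.** For smoothing splines, Assumption 2 covers a multiplicative window around the optimal penalties. The last example of Section 6 shows that a guarantee over all penalties needs a further condition on the design.

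**Other hyperparameters.** Proposition 1 uses the fact that $\Sigma_w$ is affine in $w$. Kernel bandwidths and non-quadratic losses lack this structure, and our results do not cover them.

## A Proof of Proposition 1

Throughout the appendices we divide $Y$ by $\sigma$ and so take $\sigma=1$. Matrices carry the inner product $\langle U,V\rangle=\operatorname{tr}U^TV$. A subscript $*$ means evaluation at $w^*$.

**Residual matrices.** Ridge regression trained on $B^c$ predicts $Y_B$ by $(\Sigma_w)_{BB^c}((\Sigma_w)_{B^cB^c})^{-1}Y_{B^c}$. So $\mathcal L(w)=\|R_w^TY\|^2$ for an $N\times N$ matrix $R_w$. Its columns outside the folds are zero, and its columns in a fold $B$ are determined by

$$(R_w)_{BB}=I,\qquad(\Sigma_wR_w)_{B^cB}=0.\tag{1}$$

Let $\mathcal H$ be the space of matrices supported on the union of the blocks $B^c\times B$, and let $\Pi$ be the orthogonal projection onto it. By (1),

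$$R_w-R_{w'}\in\mathcal H,\qquad\Pi\Sigma_wR_w=0.\tag{2}$$

Let $T_wV$ be the unique $U\in\mathcal H$ with $\Sigma_wU-V\perp\mathcal H$. That is, $T_w=(\Pi\Sigma_w|_{\mathcal H})^{-1}\Pi$. In such expressions matrices act by left multiplication, and each operator acts on everything to its right.

**Whitening.** Put

$$Z=\Sigma_*^{-1/2}Y,\qquad\tilde R_w=\Sigma_*^{1/2}R_w,\qquad\tilde{\mathcal H}=\Sigma_*^{1/2}\mathcal H,$$

$$\tilde\Sigma_w=\Sigma_*^{-1/2}\Sigma_w\Sigma_*^{-1/2}=I+\Delta_{w-w^*},\qquad\tilde T_w=\Sigma_*^{1/2}T_w\Sigma_*^{1/2},$$

and let $\tilde\Pi$ project orthogonally onto $\tilde{\mathcal H}$. Then $\mathcal L(w)=\|\tilde R_w^TZ\|^2$ and $\mathbb EZZ^T=I$. Both (2) and the definition of $T_w$ remain true with tildes.

In particular, $\tilde T_*=\tilde\Pi$. The operator $\tilde T_w$ is self-adjoint and vanishes on $\tilde{\mathcal H}^\perp$. Its eigenvalues on $\tilde{\mathcal H}$ lie between $\|\tilde\Sigma_w\|^{-1}$ and $\|\tilde\Sigma_w^{-1}\|$.

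The operator $\tilde T_w\tilde\Sigma_w$ is the identity on $\tilde{\mathcal H}$. Applying it to the left sides below and using (2) gives

$$\tilde R_w-\tilde R_{w'}=-\tilde T_w\Delta_{w-w'}\tilde R_{w'},\qquad\tilde T_w-\tilde T_{w'}=-\tilde T_w\Delta_{w-w'}\tilde T_{w'}.\tag{3}$$

Hence $\partial_v\tilde R_w=-\tilde T_w\Delta_v\tilde R_w$.

**Proof of Proposition 1.** Let $F_w=\tilde R_w-\tilde R_*\in\tilde{\mathcal H}$. Since $\tilde R_*\perp\tilde{\mathcal H}$ and $\bar{\mathcal L}(w)=\|\tilde R_w\|_F^2$, the excess expected loss is

$$\mathcal E(w):=\bar{\mathcal L}(w)-\bar{\mathcal L}(w^*)=\|F_w\|_F^2 .$$

We have $\tilde T_w\tilde\Sigma_w\tilde R_w=0$ and $\tilde T_w\tilde R_*=0$. Therefore

$$\partial_{w-w^*}\tilde R_w=-\tilde T_w(\tilde\Sigma_w-I)\tilde R_w=\tilde T_wF_w.\tag{4}$$

It follows that

$$\partial_{w-w^*}\bar{\mathcal L}(w)=2\langle\tilde R_w,\tilde T_wF_w\rangle=2\langle F_w,\tilde T_wF_w\rangle\ge2\mathcal E(w)/\|\tilde\Sigma_w\|.\qquad∎$$

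## B Proof of Theorem 1 and its corollaries

We need two lemmas. The operator $\tilde T_w$ inverts a different submatrix for each fold. The first lemma shows that it nevertheless preserves bounds on the operator norm.

**Lemma 1.** *Take Assumption 2 and $w\in\mathcal W$. Then $\|\tilde R_w\|\le C$. For every matrix $V$, we have $\|\tilde T_wV\|\le C\|V\|$ and $\|\tilde T_wV\|_F\le\kappa\|V\|_F$.*

*Proof.* The Frobenius bound follows from the eigenvalues of $\tilde T_w$.

Put $\Omega=\Sigma_w^{-1}\preceq I$. Let $P$ have the blocks $(\Omega_{BB})^{-1}$ in positions $B\times B$, and zeros elsewhere. Assumption 2 gives $\|P\|\le\kappa^2$. The matrix $\Omega P$ satisfies (1), so $R_w=\Omega P$. This is the usual CV shortcut (Dubrule, 1983). Therefore

$$\|\tilde R_w\|^2\le\kappa\|R_w^T\Sigma_wR_w\|=\kappa\|P\Omega P\|\le\kappa^5 .$$

Let $\mathsf B$ be the map that keeps the blocks $B\times B$ of a matrix and sets the rest to zero. It does not increase the operator norm. Put $J=\mathsf B(I)$ and

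$$U=\Omega VJ-R_w\,\mathsf B(\Omega V).$$

Then $U\in\mathcal H$, and $\Sigma_wU-V=V(J-I)-P\,\mathsf B(\Omega V)$ is orthogonal to $\mathcal H$. So $U=T_wV$, and

$$\tilde T_wV=\tilde\Sigma_w^{-1}VJ-\tilde R_w\,\mathsf B(\Omega\Sigma_*^{1/2}V).$$

Finally, $\|\Omega\Sigma_*^{1/2}\|^2=\|\Omega\Sigma_*\Omega\|\le\kappa$. Thus $\|\tilde T_wV\|\le(\kappa+\kappa^3)\|V\|$. ∎

For $q\ge1$, define the norm

$$\|Q\|_{(q)}=\sqrt q\,\|Q\|_F+q\|Q\|.$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) gives the following. For $\xi$ as in Assumption 1, any square matrix $Q$ and any $s\ge1$,

$$\mathbb P\big(|\xi^TQ\xi-\operatorname{tr}Q|>Cs\|Q\|_{(q)}\big)\le2e^{-sq}.\tag{5}$$

The vector $Z$ is $\xi$ multiplied by a matrix with orthonormal rows. So (5), and everything we deduce from it, also holds with $Z$ in place of $\xi$. The next lemma is a standard chaining argument.

**Lemma 2.** *Let $\mathcal I$ be a subset of the unit ball of a seminormed space of dimension at most $2q$. Suppose $\|Q_x\|_{(q)}\le H$ and $\|Q_x-Q_y\|_{(q)}\le H\|x-y\|$ on $\mathcal I$. With probability at least $1-e^{-q}/10$,*

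$$\sup_{x\in\mathcal I}|\xi^TQ_x\xi-\operatorname{tr}Q_x|\le CH.$$

*Proof.* For $k\ge0$, choose a $2^{-k}$-net $\mathcal I_k\subset\mathcal I$ of size at most $(1+2^{k+1})^{2q}\le e^{2(k+2)q}$. At level $k$ we apply (5) with $s=3k+9$. For $x\in\mathcal I_0$ we apply it to $Q_x$. For $x\in\mathcal I_k$ with $k\ge1$ we apply it to $Q_x-Q_y$, where $y$ is a nearest point of $\mathcal I_{k-1}$.

The total failure probability is at most $2\sum_{k\ge0}e^{-(k+5)q}\le e^{-q}/10$. Otherwise, summing along the links bounds the deviation at every net point by $CH\sum_k(3k+9)2^{1-k}$. Continuity extends the bound to $\mathcal I$. ∎

**Proof of Theorem 1.** Let $q=p+u$. Define

$$V_v=\tilde\Pi\Delta_v\tilde R_*,\qquad\mathcal V=\{V_v:v\in\mathbb R^p\}.$$

The linear space $\mathcal V$ has dimension at most $p$. By (3), $F_w=-\tilde T_wV_{w-w^*}$. Using Lemma 1 for $\tilde\Pi=\tilde T_*$, we get for $w\in\mathcal W$

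$$\kappa^{-2}\mathcal E(w)\le\|V_{w-w^*}\|_F^2\le\kappa^2\mathcal E(w),\qquad\|V_{w-w^*}\|\le C.\tag{6}$$

We now let $w\in\mathcal W$ and $V\in\mathcal V$ vary separately, and set

$$Q_1(w,V)=-(\tilde T_wV)(\tilde R_w+\tilde R_*)^T,\qquad Q_2(w,V)=-2(\tilde T_w^2V)\tilde R_w^T .$$

At $V=V_{w-w^*}$, equation (4) and the proof of Proposition 1 give

$$Z^TQ_1Z=\mathcal L(w)-\mathcal L(w^*),\qquad\operatorname{tr}Q_1=\mathcal E(w),$$

$$Z^TQ_2Z=\partial_{w-w^*}\mathcal L(w),\qquad\operatorname{tr}Q_2\ge2\mathcal E(w)/\kappa .$$

Give $\mathbb R^p\times\mathcal V$ the seminorm $\max(\|\Delta_v\|/\kappa,\|V\|_{(q)})$. The pairs $(w-w^*,V)$ with $w\in\mathcal W$ and $\|V\|_{(q)}\le1$ lie in its unit ball. By Lemma 1 and (3),

$$\|\tilde T_wV\|_{(q)}\le C\|V\|_{(q)},\qquad\|\tilde R_w-\tilde R_{w'}\|\le C\|\Delta_{w-w'}\|,$$

$$\|(\tilde T_w-\tilde T_{w'})V\|_{(q)}\le C\|\Delta_{w-w'}\|\,\|V\|_{(q)} .$$

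Also $\|UV\|_{(q)}\le\|U\|_{(q)}\|V\|$ for any matrices. So $Q_1$ and $Q_2$ satisfy the hypotheses of Lemma 2 with $H=C$. Both are linear in $V$. Hence, with probability at least $1-e^{-q}/5$,

$$|Z^TQ_iZ-\operatorname{tr}Q_i|\le C\|V\|_{(q)}\qquad\text{for all }w\in\mathcal W,\ V\in\mathcal V,\ i=1,2 .$$

Take $V=V_{w-w^*}$. By (6), the right side is at most $C\sqrt{q\mathcal E(w)}+Cq$, which is at most $\mathcal E(w)/\kappa+Cq$. Thus for all $w\in\mathcal W$,

$$\tfrac12\mathcal E(w)-Cq\ \le\ \mathcal L(w)-\mathcal L(w^*)\ \le\ 2\mathcal E(w)+Cq,\tag{7}$$

$$g(w)\ \ge\ \partial_{w-w^*}\mathcal L(w)\ \ge\ \mathcal E(w)/\kappa-Cq.\tag{8}$$

The lower bound in (7) gives $\min_{\mathcal W}\mathcal L\ge\mathcal L(w^*)-Cq$. The upper bound in (7), together with (8), gives $\mathcal L(w)\le\mathcal L(w^*)+2\kappa g(w)+Cq$. ∎

**Proof of Corollary 1.** Let $\Psi(Y)=\max_w[\mathcal L(w)-\min_{\mathcal W}\mathcal L-2\kappa g(w)]$. This bounds the quantity in the statement. Under $\mathbb P=\mathcal N(0,\Sigma_*)$, Theorem 1 says that $\Psi/C-p$ is stochastically dominated by a standard exponential variable. So $\mathbb E_{\mathbb P}e^{\Psi/(2C)}\le2e^{p/2}$. Now apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb Q}f\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^f$ to $f=\Psi/(2C)$. ∎

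**Proof of Corollary 2.** A step replaces $w$ by $w+\eta(w'-w)$, where $w'$ attains the maximum that defines $g(w)$. By (3), $\partial_v^2\tilde R_w=2\tilde T_w\Delta_v\tilde T_w\Delta_v\tilde R_w$. So Lemma 1 bounds both $\mathcal L$ and $|\partial_v^2\mathcal L|$ by $C\|Z\|^2$ for $v\in\mathcal W-\mathcal W$.

Let $\phi_k$ be the value of $\mathcal L-\min_{\mathcal W}\mathcal L-Cq$ after $k$ steps, with $C$ from Theorem 1. That theorem and Taylor's formula give

$$\phi_{k+1}\le\Big(1-\frac{\eta}{2\kappa}\Big)\phi_k+C\eta^2\|Z\|^2 .$$

Hence $\phi_k\le C\|Z\|^2(e^{-k\eta/(2\kappa)}+\eta)$. By (5) with $Q=I$ and $s=4$, we have $\|Z\|^2\le C(N+q)$ except with probability $e^{-q}/10$. Together with the failure probability $e^{-q}/5$ of (7) and (8), this proves the claim. ∎

## C Proof of Theorem 2

Let $\Gamma_v$ be diagonal with entries $(K_v)_{nn}/(\Sigma_*)_{nn}$, and put

$$M(v)=K_v-\Gamma_v\Sigma_* .$$

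This matrix is linear in $v$ and has zero diagonal. Its $(n,n')$ entry depends on the data only through $x_n$ and $x_{n'}$.

**Lemma 3.** *Suppose $\|\Sigma_*\|\le\kappa$. For any folds, $\|V_v\|_F\le C\|M(v)\|_F$. For LOOCV, also $\|M(v)\|_F\le C\|V_v\|_F$.*

*Proof.* We have $V_v=\Sigma_*^{1/2}T_*K_vR_*$, and the eigenvalues of $T_*$ on $\mathcal H$ lie in $[\kappa^{-1},1]$. So $\|V_v\|_F$ is within a factor $C$ of $\|O\|_F$, where $O=\Pi K_vR_*$. As in Lemma 1, $R_*=\Sigma_*^{-1}P$, and now $\|P\|\le\kappa$.

Left multiplication by a diagonal matrix preserves $\mathcal H^\perp$. Hence $\Pi\Gamma_v\Sigma_*R_*=0$ and $O=\Pi M(v)R_*$. This proves the first claim.

For LOOCV, $O$ is the off-diagonal part of $K_v\Sigma_*^{-1}P$, and $P\succeq I$ is diagonal. So $K_v=\Gamma\Sigma_*+O'$ for some diagonal $\Gamma$, where $O'=OP^{-1}\Sigma_*$ satisfies $\|O'\|_F\le\kappa\|O\|_F$. Comparing diagonals gives $\|\Gamma_v-\Gamma\|_F\le\|O'\|_F$. Therefore $M(v)=O'-(\Gamma_v-\Gamma)\Sigma_*$ has Frobenius norm at most $C\|O\|_F$. ∎

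**Lemma 4.** *Let $\mathcal M$ be a linear space of $2N\times2N$ matrices with zero diagonal, of dimension at most $q$. Let $S$ be a uniformly random set of $N$ indices. With probability at least $1-e^{-q}/5$,*

$$\|M\|_F^2\le8\|M_{SS}\|_F^2+Cq\|M\|^2\qquad\text{for all }M\in\mathcal M.$$

*Proof.* First take $S=\{n:\zeta_n=1\}$ for independent uniform signs $\zeta_n$. Fix $M$, and let $A$ have entries $M_{nn'}^2$. Then

$$\Phi(M):=\|M_{SS}\|_F^2-\tfrac14\|M\|_F^2=\tfrac14\zeta^TA\zeta+\tfrac14\zeta^T(A+A^T)\mathbf 1 .$$

The row and column sums of $A$ are at most $\|M\|^2$, and its entries sum to $\|M\|_F^2$. Hence

$$\|A\|\le\|M\|^2,\qquad\|A\|_F\le\|M\|\|M\|_F,\qquad\|(A+A^T)\mathbf 1\|\le2\|M\|\|M\|_F .$$

Also $\operatorname{tr}A=0$. By (5) and Hoeffding's inequality, with probability at least $1-4e^{-10q}$,

$$|\Phi(M)|\le C\sqrt q\,\|M\|\|M\|_F+Cq\|M\|^2\le\tfrac1{16}\|M\|_F^2+Cq\|M\|^2=:\nu(M)^2 .$$

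The function $\nu$ is a norm on $\mathcal M$. Apply the bound on a $1/8$-net of its unit ball, of size at most $17^q$. The failure probability is at most $e^{-q}/10$.

Let $\omega$ be the supremum of $|\Phi|$ on that ball. By polarization, the bilinear form of $\Phi$ has norm at most $2\omega$. So $\Phi$ changes by at most $2\omega\cdot\frac18\cdot2$ between a point and its nearest net point. Thus $\omega\le1+\omega/2$, which gives $|\Phi|\le2\nu^2$ and the claimed inequality.

Enlarging $S$ can only help that inequality. The set above is uniform given its size, and it has size at most $N$ with probability at least $1/2$. So the failure probability for a uniform $N$-set is at most twice as large. ∎

**Proof of Theorem 2.** Let $q=p+u$, and form $M(v)$ from all $2N$ points. The corresponding matrix for the training set $S$ is $M(v)_{SS}$.

Permuting the points by an independent uniform permutation changes neither their law nor the event $\mathcal G$. So Lemma 4 applies to $\{M(v):v\in\mathbb R^p\}$ and the training set. On $\mathcal G$ we have $\|M(w-w^*)\|\le2\kappa^2$ for all $w\in\mathcal W$.

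The test loss is a CV loss on $2N$ points with the single fold $S^c$. On $\mathcal G$, Assumption 2 holds both for this loss and for LOOCV on $S$. So, conditionally on the covariates, (7) and (8) hold for both losses except with probability $2e^{-q}/5$.

Write $\mathcal E_{\rm test}$ and $\mathcal E$ for the two excess expected losses, and let $M=M(w-w^*)$. By (6), Lemmas 3 and 4, and then (8),

$$\mathcal E_{\rm test}(w)\le C\|M\|_F^2\le C\big(\|M_{SS}\|_F^2+q\big)\le C(\mathcal E(w)+q)\le C(g(w)+q).$$

Finally, (7) gives $\mathcal L_{\rm test}(w)-\min_{\mathcal W}\mathcal L_{\rm test}\le2\mathcal E_{\rm test}(w)+Cq$. ∎

## D Proofs of Theorems 3 and 4

In this appendix $q=\delta m$. Here $\delta\le1$ is a sufficiently small inverse power of $\kappa$, chosen last, and the constants in the estimates do not depend on it. The hypothesis $m\ge Cp$ is used to ensure $q\ge p$.

**Lemma 5.** *Let $|\cdot|$ be a norm on $\mathbb R^p$. Let $\mathcal T\ni t^*$ be a convex set on which $|t-t^*|\le C\sqrt q$. Let $R(t)$ be a smooth matrix function whose derivatives are all orthogonal to $R(t^*)$. Suppose that on $\mathcal T$, for directions of norm one and $1\le k\le3$,*

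$$\|R\|\le C,\qquad\|\partial_vR\|_F\ge c,$$

$$\|\partial_{v_1}\cdots\partial_{v_k}R\|\le Cm^{-k/2},\qquad\|\partial_{v_1}\cdots\partial_{v_k}R\|_F\le Cm^{(1-k)/2}.$$

*Then $\|R(t)^T\xi\|^2$ is strictly convex on $\mathcal T$ with probability at least $1-e^{-q}/10$.*

*Proof.* The second derivative in direction $v$ is $2\xi^TQ\xi$, where

$$Q=(\partial_vR)(\partial_vR)^T+(\partial_v^2R)R^T .$$

On $\mathcal T$ we have $\|R(t)-R(t^*)\|_F\le C\sqrt q$. So for $|v|=1$,

$$\operatorname{tr}Q=\|\partial_vR\|_F^2+\langle R(t)-R(t^*),\partial_v^2R\rangle\ge c-C\sqrt\delta .$$

For $|v|\le1$, the hypotheses give $\|Q\|_{(q)}\le C(\sqrt{q/m}+q/m)\le C\sqrt\delta$. They also show that $Q$ is $C\sqrt\delta$-Lipschitz in the pair $((t-t^*)/\sqrt m,v)$, measured by the larger of the two norms. This pair lies in the unit ball when $\delta$ is small. By Lemma 2, $\xi^TQ\xi\ge c-C\sqrt\delta>0$ for all $t\in\mathcal T$ and $|v|=1$. ∎

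Two stationary points satisfy $\langle\nabla\mathcal L(t)-\nabla\mathcal L(t'),t-t'\rangle\le0$. So a convex set on which $\mathcal L$ is strictly convex contains at most one of them. A global minimizer exists and is stationary. In each theorem it therefore suffices to place all stationary points in a set to which Lemma 5 applies.

**Proof of Theorem 3.** Put $|v|=\|V_v\|_F$. Since $\mathcal E(w)=\|\tilde T_wV_{w-w^*}\|_F^2$, we have $\partial_v^2\bar{\mathcal L}(w^*)=2|v|^2$. So Assumption 3 says that $|\cdot|$ is a norm with $\|\Delta_v\|\le|v|/\sqrt m$.

By (6) and (8), except with probability $e^{-q}/5$, all stationary points lie in

$$\mathcal T=\{w\in\mathcal W:|w-w^*|\le C\sqrt q\}.$$

On this set $\partial_v\tilde R_w=-\tilde T_w(V_v+\Delta_vF_w)$, and $\|\Delta_vF_w\|_F\le C\sqrt\delta\,|v|$. For small $\delta$ it follows that $c|v|\le\|\partial_v\tilde R_w\|_F\le C|v|$.

All derivatives of $\tilde R_w$ lie in $\tilde{\mathcal H}$, so they are orthogonal to $\tilde R_*$. Differentiating $\tilde\Pi\tilde\Sigma_w\tilde R_w=0$ gives

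$$\partial_{v_1}\cdots\partial_{v_k}\tilde R_w=-\tilde T_w\sum_{i=1}^k\Delta_{v_i}\Big(\prod_{j\ne i}\partial_{v_j}\Big)\tilde R_w .$$

With Lemma 1, this yields the remaining bounds in Lemma 5 by induction on $k$. Apply that lemma with $Z$ in place of $\xi$. ∎

**Proof of Theorem 4.** Rescale $X$, $\theta$ and $\lambda$ so that $\|X\|=1$. For $v\in\mathbb R^p$, let $[v]$ be the $D\times D$ diagonal matrix equal to $v_j$ on group $j$. Put $|v|=\|[v]\|_F$, so that $|v|\ge\sqrt m\|v\|_\infty$. Define

$$G=X^TX,\qquad G_n=G-x_nx_n^T,\qquad\Lambda=[\lambda],\qquad t_j^*=\frac1{1+w_j^*},\qquad\rho=\max_j\frac1{t_j^*}.$$

Assumption 4 gives $\kappa^{-1}I\preceq G_n\preceq G\preceq I$ and $\rho/\kappa\le1/t_j^*\le\rho$.

*Step 1: the residuals.* Let $A_n=G_n[1-t]+[t]$, so that $\|A_n\|\le2$. For $t\in[0,1)^p$,

$$A_n^{-1}=(I+\Lambda)(G_n+\Lambda)^{-1}=I+(I-G_n)(G_n+\Lambda)^{-1}.\tag{9}$$

Thus $\|A_n^{-1}\|\le1+\kappa$, and $A_n$ is invertible on the closed cube. We compute on $[0,1)^p$ and extend all bounds by continuity.

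Put $z_n=A_n^{-1}x_n$ and $b_n=[1-t]z_n=(G_n+\Lambda)^{-1}x_n$. Let $X_{(n)}$ be $X$ with row $n$ set to zero, and let $e_n$ be the $n$th coordinate vector. The $n$th LOOCV residual is $y_n-b_n^TX_{(n)}^TY=r_n^T\xi$, where

$$r_n=\begin{pmatrix}e_n-X_{(n)}b_n\\ [w^*]^{1/2}(x_n-G_nb_n)\end{pmatrix}.$$

Let $R(t)$ have columns $r_n/\sqrt\rho$, so that $\mathcal L/\rho=\|R^T\xi\|^2$. Since $\partial_v\Lambda=(I+\Lambda)^2[v]$, we have

$$\partial_vb_n=-A_n^{-T}[v]A_n^{-1}x_n,\qquad\partial_vA_n^{-1}=A_n^{-1}(G_n-I)[v]A_n^{-1}.\tag{10}$$

*Step 2: upper bounds on derivatives.* A family of matrices $(H_n)$ acts on a matrix by multiplying its $n$th column by $H_n$. Call the family *tame* if this action increases both the operator norm and the Frobenius norm by a factor of at most $C$.

Bounded constant families are tame, and so are sums and products of two tame families. If $\|U\|$, $\|U'\|$ and the scalars $|s_n|$ are at most $C$, then $(s_nUe_ne_n^TU')$ is tame. Indeed, it maps $V$ to $U\operatorname{diag}(s)\operatorname{diag}(U'V)$. So $(G_n)$ and $(X_{(n)})$ are tame.

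With $S=(G+\Lambda)^{-1}$, the Sherman–Morrison formula gives

$$(G_n+\Lambda)^{-1}=S+s_nSx_nx_n^TS,\qquad s_n=1+x_n^T(G_n+\Lambda)^{-1}x_n\in[1,1+\kappa].$$

This family is therefore tame. By (9), so are $(A_n^{-1})$ and $(A_n^{-T})$.

Since $\|[w^*]\|\le\rho$ and $\rho\ge1$, we get $\|R\|\le C$. By (10), a derivative of $R$ of order $1\le k\le3$ is a sum of a bounded number of terms. Each term arises from $X^T$ by applying tame families and multiplying once by each $[v_i]$. Using $\|[v]V\|_F\le|v|\,\|V\|$, we obtain

$$\|\partial_{v_1}\cdots\partial_{v_k}R\|\le C\prod_i\|v_i\|_\infty,\qquad\|\partial_{v_1}\cdots\partial_{v_k}R\|_F\le C|v_1|\prod_{i\ge2}\|v_i\|_\infty.\tag{11}$$

*Step 3: a lower bound on the first derivative.* Let $A=G[1-t]+[t]$. By Sherman–Morrison, $z_n=s_nA^{-1}x_n$. Thus $\sum_nz_nz_n^T\succeq A^{-1}GA^{-T}\succeq I/(4\kappa)$, and

$$\sum_n\|[v]z_n\|^2\ge\frac{|v|^2}{4\kappa}.\tag{12}$$

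Moreover,

$$\|\partial_vr_n\|^2=(\partial_vb_n)^T(G_n+G_n[w^*]G_n)\,\partial_vb_n .$$

The middle matrix is at least $G_n[1+w^*]G_n\succeq\rho\kappa^{-3}I$. With (10) and (12), this gives $\|\partial_vR\|_F\ge c|v|$.

*Step 4: a descent direction on the whole cube.* We have

$$\|r_n\|^2=1+b_n^TG_nb_n+(x_n-G_nb_n)^T[w^*](x_n-G_nb_n),$$

and $x_n-G_nb_n=[t]z_n$. So the gradient of $\|r_n\|^2$ with respect to $b_n$ is $-2G_n[a]z_n$, where $a_j=t_j/t_j^*-1$.

This gradient vanishes at $t^*$, and $r_n$ is affine in $b_n$. Hence all derivatives of $R$ are orthogonal to $R(t^*)$. By (10), we also get

$$\partial_v\bar{\mathcal L}=2\sum_nz_n^T[v]A_n^{-1}G_n[a]z_n.\tag{13}$$

Put $\gamma_j=t_j+(1-t_j)/\kappa\in[\kappa^{-1},1]$. Then $[\gamma](I+\Lambda)=\Lambda+\kappa^{-1}I$. Given $\alpha\in\mathbb R^D$, let $\beta=(G_n+\Lambda)^{-1}\Lambda\alpha$. Then $(G_n+\Lambda)^{-1}G_n\alpha=\alpha-\beta$ and $\Lambda(\alpha-\beta)=G_n\beta$. By (9),

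$$\begin{aligned}\alpha^T[\gamma]A_n^{-1}G_n\alpha&=\alpha^T(\Lambda+\kappa^{-1}I)(\alpha-\beta)\\&=(\alpha-\beta)^T\Lambda(\alpha-\beta)+\beta^TG_n\beta+\kappa^{-1}\alpha^T(\alpha-\beta)\\&\ge\kappa^{-1}\big(\|\beta\|^2+\|\alpha\|^2-\alpha^T\beta\big)\ \ge\ \frac{\|\alpha\|^2}{2\kappa}.\end{aligned}$$

Choose the direction $d_j=\gamma_ja_j/\rho$. Apply the last bound to $\alpha=[a]z_n$ in (13), and use (12). This gives

$$\partial_d\bar{\mathcal L}/\rho\ \ge\ c|a|^2/\rho^2\ \ge\ c|t-t^*|^2.\tag{14}$$

Each $d_j$ is $t_j-t_j^*$ times a number in $(0,1]$. So $|d|\le|t-t^*|$, and $t-d$ lies in the cube. In particular, $\partial_d\mathcal L(t)\le0$ at any stationary point $t$.

*Step 5: conclusion.* Let $Q(t,v)=2(\partial_vR)R^T$ for $t\in[0,1]^p$ and $|v|\le1$. By (11) and $q\le m$, it satisfies the hypotheses of Lemma 2 with $H=C\sqrt q$, for the norm $\max(\|t\|_\infty,|v|)$. So, except with probability $e^{-q}/10$,

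$$|\partial_v\mathcal L-\partial_v\bar{\mathcal L}|/\rho\le C\sqrt q\,|v|\qquad\text{for all }t\text{ and }v.$$

Taking $v=d$ and using (14), every stationary point lies in $\mathcal T=\{t\in[0,1]^p:|t-t^*|\le C\sqrt q\}$. Steps 2–4 verify the hypotheses of Lemma 5 on $\mathcal T$. Thus the stationary point is unique with probability at least $1-e^{-\delta m}$.

If $p=1$, take $m=D$. The derivative of $\mathcal L$ then has no zero in $(0,1)$ other than possibly the global minimizer. So $\mathcal L$ decreases up to that point and increases after it. Since $t$ is increasing in $\lambda$, the loss is quasiconvex in $\lambda$. ∎
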